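# On the Number of Hypotheses in the Recognition of Regular Null Sets

Claude

*Autonomous unpublished manuscript*

A strategy of inductive inference may revise its hypothesis finitely often, and the number of revisions is a classical measure of its efficiency. Identification by enumeration **[Go]** may pay one revision for every candidate it discards. For effective numberings of total functions this is wasteful, since majority voting identifies the $k$th function with $O(\log k)$ revisions **[BaFr]**. On the other hand, polynomially many equivalence queries of polynomial size do not suffice to identify finite automata (**[Ang]**; see also **[Pi]**).

Lindner **[Li]** proposed null sets as hypotheses. He constructed one generally recursive strategy which, for every binary sequence lying in a regular $G_\delta$ null set, converges to such a set whose closure contains the sequence. With an Occam numbering, the limit has an acceptor with the least possible number of states (**[Li]**, Theorems 11 and 15). This strategy is an enumeration. The results just quoted do not tell us whether it can be improved, because here any small null set containing the sequence is a correct answer. We know of no earlier lower bound for this problem.

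In this paper we study how the number of revisions depends on the number of states allowed in the final hypothesis. It turns out that the enumeration is essentially optimal, and that it remains so up to a sharp quadratic threshold.

Let $X=\{0,1\}$; logarithms are binary. A *law* is a deterministic automaton $\mathfrak A=[Z,X,f,z_0]$ with a partial transition function, written $z\cdot p$, such that at every state some word is undefined. Its *weight* is $\operatorname{card}Z$. The sequences on which the run from $z_0$ never ends form a closed regular null set $[\mathfrak A]$. Let $w(\xi)$ be the least weight of a law with $\xi\in[\mathfrak A]$.

These are the hypotheses of **[Li]** in a normal form. Given an acceptor of a nonempty regular $G_\delta$ null set, keep only the reachable states from which some sequence is accepted. The resulting partial automaton describes the closure of the set, which is null by Staiger's lemma (**[Li]**, Lemma 3). So it is a law, and at least one state has been removed. Conversely, a law with a rejecting sink added is an acceptor. Hence $w$ is finite exactly on the union $\mathfrak N_R$ of all regular $G_\delta$ null sets, and our weights differ from the state numbers in **[Li]** by one.

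For $m\ge n$, an *$(n,m)$-strategy* is a map $F$ on $X^*$ with the following property: whenever $w(\xi)\le n$, the values of $F$ on the initial words of $\xi$ converge to a law $\mathfrak B$ of weight at most $m$ with $\xi\in[\mathfrak B]$. The map need not be recursive, and its intermediate values are unrestricted. Let $\nu_F(\xi)$ be one plus the number of changes of value along $\xi$, and put
$$H(n,m)=_{\rm def}\min_F\ \sup_{w(\xi)\le n}\nu_F(\xi),$$
the minimum being taken over all $(n,m)$-strategies. We shall prove the following, for fixed $c$ and $n\to\infty$.

(I) Recognition with minimal weight has factorial cost: $(n-5)!/n\le H(n,n)\le n!\,2^{O(n)}$.

(II) For $0<c<\frac14$, allowing $cn^2$ states does not lower the exponent: $H(n,cn^2)=n^{(1-o(1))n}$.

(III) The constant $\frac14$ is sharp. For $\frac14<c\le\frac12$ one has $H(n,cn^2)\le n^{(\sqrt{2-4c}+o(1))n}$, and for $c>\frac12$ one has $H(n,cn^2)=2^{\Theta(n)}$.

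(IV) If $m/n^2\to\infty$ and $m\le2^n$, then $H(n,m)=2^{n+o(n)}/m$.

All upper bounds come from coverings. Let $C(n,m)$ be the least size of a family of laws of weight at most $m$ such that every $[\mathfrak A]$ with $\mathfrak A$ of weight at most $n$ is contained in $[\mathfrak B]$ for some member $\mathfrak B$.

**Lemma 1.** *One has $H(n,m)\le C(n,m)$. Moreover, let $s$ be recursive and nondecreasing with $s(k)\ge k$. Then there is a generally recursive $F$ which converges on every $\xi\in\mathfrak N_R$ to a law of weight at most $s(w(\xi))$ containing $\xi$, and which satisfies*
$$\nu_F(\xi)\le\sum_{k\le w(\xi)}C(k,s(k)).$$

*Proof.* For the first statement, list an optimal family and output the first member whose run on the data is defined. For the second, list optimal families for $(1,s(1)),(2,s(2)),\dots$ in turn and proceed in the same way. These families can be found by exhaustive search, since inclusion of regular sets is decidable. The strategy is total, since $p0^\omega\in\mathfrak N_R$ for every word $p$. ∎

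Thus the upper bounds in (I)–(III), for rational $c$, are attained by recursive strategies which are not told $n$. The lower bounds hold even for nonrecursive strategies which are told $n$.

We next describe laws by trees. Let all undefined transitions lead to an additional vertex, the root. The *depth* $d(z)$ is the distance from $z$ to the root, and a *level* consists of the states of one depth. No transition lowers the depth by more than one. At each state choose a letter which does lower it. The chosen transitions form a tree; draw it in the plane and number the states $1,\dots,n$ level by level. We call this plane tree, with its edge labels, the *skeleton*. There are at most $4^n2^n=8^n$ skeletons. The word $u_i$ read from $i$ to the root is undefined at $i$, and $|u_i|=d(i)\le i$.

A *table* is a law, numbered in this way, with the initial state forgotten. It is determined by its skeleton and one more transition at each state, so there are at most $(8n+8)^n$ tables with $n$ states. Adding states without transitions does not change $[\mathfrak A]$. For upper bounds we may therefore assume that the weight is exactly $n$.

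This count gives the upper bound in

**Theorem 2.** *For $n\ge8$,*
$$(n-5)!/n\le H(n,n)\le C(n,n)\le n(8n+8)^n.$$

For the lower bound we refute each hypothesis while losing few candidates, as in the method of approximate fingerprints **[Ang]**. Here this becomes possible when the candidates can be steered separately. Let $\mathfrak A_1,\dots,\mathfrak A_N$ be laws of weight at most $n$, and let $K_i$ be a set of states of $\mathfrak A_i$ containing the initial state. We consider the following properties.

(S1) For each $i$, no word of length at most $m$ is undefined at all states of $K_i$.

(S2) For each $i$ and $x,y\in K_i$, some word maps $K_i$ into itself, maps $x$ to $y$, and fixes $K_j$ pointwise for all $j\ne i$.

(S3) Some nonempty word $g$ maps all states of $\mathfrak A_i$ into $K_i$, for every $i$.

**Lemma 3.** *Properties (S1)–(S3) imply $H(n,m)\ge N/m$.*

*Proof.* Let $F$ be an $(n,m)$-strategy, and let $\Gamma$ consist of one word for each instance of (S2). Call $i$ *alive* at $p$ if the run of $\mathfrak A_i$ on $p$ is defined. Call $p$ *settled* if this run ends in $K_i$ for every living $i$. The empty word is settled. Appending $g$ or a word of $\Gamma$ keeps a word settled and loses no index.

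Let $p$ be settled, with some index alive. Then $w(pg^\omega)\le n$. So for some $k$ the value $F(pg^k)$ is a law $\mathfrak B$ of weight at most $m$ whose run on $pg^k$ is defined. We extend $pg^k$ to a settled word on which the run of $\mathfrak B$ is undefined, losing fewer than $m$ indices.

If a word of $\Gamma^*$ ends the run of $\mathfrak B$, we append it and are done. Otherwise consider the graph given by $\Gamma$ on the states of $\mathfrak B$ that are now reachable through $\Gamma^*$. Append a word of $\Gamma^*$ leading to a state $z$ in a terminal strong component of this graph. Some word $u$ with $|u|\le m$ is undefined at $z$. By (S1) there are $y_i\in K_i$ at which $u$ is defined. Using $\Gamma$, bring every living $\mathfrak A_i$ to $y_i$.

The run of $\mathfrak B$ is still in the same component, so a product of fewer than $m$ words of $\Gamma$ returns it to $z$. This product displaces fewer than $m$ of the $\mathfrak A_i$. Append it, and then append $ug$. The run of $\mathfrak B$ ends, all undisplaced indices stay alive, and the word is settled.

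After $\lceil N/m\rceil-1$ such rounds some index is still alive. Continuing with $g^\omega$ gives a sequence $\xi$ with $w(\xi)\le n$, on which $F$ must produce one further law. Each of these $\lceil N/m\rceil$ laws has a defined run on a word on which all earlier ones fail. Hence they are distinct. ∎

We obtain (S2) from a group. Let $r\ge7$ and $Q=\{q_0,\dots,q_{r-1}\}$, with permutations acting on the right. Let $\Sigma$ be the set of permutations of odd order of $\{q_3,\dots,q_{r-1}\}$. Counting cycles of length $r-3$ or $r-4$, whichever is odd, gives $\operatorname{card}\Sigma\ge(r-4)!$. Put
$$\alpha=(q_1\,q_2\,\cdots\,q_{r-1}),\qquad \beta_\sigma=(q_0\,q_1)\,\sigma\quad(\sigma\in\Sigma).$$
Let $G\le\operatorname{Sym}(Q)^\Sigma$ be generated by the two tuples $(\alpha)_\sigma$ and $(\beta_\sigma)_\sigma$. The next lemma is an instance of a classical principle of P. Hall **[Ha]**.

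**Lemma 4.** *$G$ contains $\operatorname{Alt}(Q)^\Sigma$.*

*Proof.* A power of $\beta_\sigma$ equals $(q_0\,q_1)$, and conjugation by powers of $\alpha$ gives all $(q_0\,q_i)$. So each projection of $G$ is onto $\operatorname{Sym}(Q)$. Let $G_\tau$ be the kernel of the projection with index $\tau$.

Suppose that the $\sigma$-projection of $G_\tau$ is trivial. Then an automorphism of $\operatorname{Sym}(Q)$ fixes $\alpha$ and sends $\beta_\tau$ to $\beta_\sigma$. As $r\ne6$, it is conjugation by some $\gamma$. This $\gamma$ fixes $q_0$, the only fixed point of $\alpha$. Hence it fixes $q_1=q_0\beta_\tau=q_0\beta_\sigma$. Since it commutes with $\alpha$, it is the identity, and $\sigma=\tau$.

For $\tau\ne\sigma$ the $\sigma$-projection of $G_\tau$ is therefore a nontrivial normal subgroup, and so contains $\operatorname{Alt}(Q)$. If two normal subgroups of $G$ have this last property, so does their intersection, because it contains their commutator and $\operatorname{Alt}(Q)$ is perfect. Apply this repeatedly to obtain the property for $\bigcap_{\tau\ne\sigma}G_\tau$. ∎

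*Proof of Theorem 2.* Let $r=n-1$. The law $\mathfrak A_\sigma$ has the states $Q\cup\{q'\}$, the initial state $q_1$, and the transitions
$$q_0\cdot0=q',\qquad q_i\cdot0=q_i\alpha\ \ (i\ne0),\qquad q_i\cdot1=q_i\beta_\sigma,\qquad q'\cdot1=q_1;\tag{1}$$
the transition $q'\cdot0$ is undefined. The words $1$ and $01$ act on $Q$ as $\beta_\sigma$ and $\alpha\beta_\sigma$. Since $G$ is finite, every element of $G$ is realized, in all $\mathfrak A_\sigma$ simultaneously, by a word of $\{1,01\}^*$. With $K_\sigma=Q$, Lemma 4 gives (S2), and $g=1$ gives (S3).

An image of $Q$ under a word never contains both $q_0$ and $q'$. So each letter is injective on it wherever it is defined. An element is lost only when $0$ is read at $q'$, and the next image then contains neither $q_0$ nor $q'$. Hence the first letter causes no loss, and no two consecutive letters both cause one. A word undefined on all of $Q$ thus has length at least $2r>n$. This is (S1) for $m=n$, and Lemma 3 applies. ∎

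One might expect the cost to fall as soon as larger hypotheses are admitted. However, we have

**Theorem 5.** *Fix $0<c<\frac14$. Uniformly for $n\le m\le cn^2$,*
$$n\log n-\tfrac12n\log\log n-O(n)\le\log H(n,m)\le n\log n+O(n).$$

To make (S1) hold for quadratic $m$ we attach a long tail to $Q$. A permutation part with a tail is the shape of the slowly synchronizing automata of Martyugin **[Ma]**, developed by Vorel and Ananichev (see **[Ana]**). A fixed tail would use half of the states and leave only $n^{n/2+o(n)}$ candidates. We therefore store information in the tail as well, in such a way that it can be read out without making (S1) fail.

Let $h\ge1$, let $L>2h$ be even, and let $\varphi:\{0,\dots,L-1\}\to\{0,\dots,h-1\}$ satisfy $\varphi(0)=0$. The automaton $\mathfrak A_{\sigma,\varphi}$ has the $r+L+h+2$ states
$$Q\cup\{q'\}\cup\{t_0,\dots,t_L\}\cup\{v_0,\dots,v_{h-1}\}$$
and the initial state $q_1$. Its transitions are (1) together with
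$$\begin{aligned}
&q'\cdot0=t_0,\\
&t_i\cdot0=v_{\varphi(i)},&&t_i\cdot1=t_{i+1}\quad(i<L),\\
&t_L\cdot0\ \text{undefined},&&t_L\cdot1=q_2,\\
&v_j\cdot0=q_0,&&v_j\cdot1=t_{2j}.
\end{aligned}$$
Every state leads to $t_L$, so this is a law. The words of $\{1,01\}^*$ still realize $G$ on $Q$. Put $K=Q\setminus\{q_0\}$.

**Lemma 6.** *A word undefined at all states of $K$ in $\mathfrak A_{\sigma,\varphi}$ is longer than $(r-1)(L-2h)$.*

*Proof.* Follow the image $S$ of $K$ letter by letter. It always has one of the two forms
$$S\subseteq Q\cup\{t_i\}\ \text{ for some } i,\qquad S\subseteq K\cup\{q',v_j\}\ \text{ for some } j.$$
Indeed, the letter $0$ interchanges these forms, and the letter $1$ turns either into the first. In all four cases the letter is defined and injective on $S\setminus\{t_L\}$. Thus $\operatorname{card}S$ can drop only at a moment when $t_L\in S$, and then only by one.

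For $i\ge2h$ the only predecessor of $t_i$ is $t_{i-1}$. So if $t_L\in S$ at time $\tau$, then $t_{L-j}\in S$ at time $\tau-j$ for $0\le j\le L-2h$. Now $S$ never contains two tail states, and it contains none at the start. Hence the first such moment exceeds $L-2h$, and any two differ by more than $L-2h$. At least $r-1$ of them are needed. ∎

For distinct $x,y\in Q$, write $[x\to y]$ for the map of $Q$ which sends $x$ to $y$ and fixes everything else.

**Lemma 7.** *Let $0\le i<L$ and $0\le k\le h$. For every $\sigma$ let distinct $x_\sigma,y_\sigma\in Q$ be given. Then there is one word which, in every $\mathfrak A_{\sigma,\varphi}$, acts on $Q$ as $[x_\sigma\to y_\sigma]$ if $\varphi(i)\ge k$, and as the identity otherwise.*

*Proof.* Put $a_i=1^i$ for even $i$ and $a_i=01^{i+1}$ for odd $i$. Since $\varphi(0)=0$, we have $t_0\cdot a_i=t_i$ in both cases. Consider
$$p=00\,a_i\,0\,1^{L+2-2k}\,00.$$
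The initial part $00a_i0$ takes $q_0$ to $v_{\varphi(i)}$. If $\varphi(i)<k$, the following ones lead to the tail state with index $L+1+2(\varphi(i)-k)<L$, and $00$ then leads to $q_0$. If $\varphi(i)\ge k$, the ones lead through $t_L$ to $q_2$, which is fixed by $1$, and $00$ then leads to $q_4$.

Let $\pi\in G$ be obtained from $p$ by substituting $\alpha$ and $\beta_\sigma$ for $0$ and $1$. We have $p\in\{0,11\}^*$. The words $0$ and $11$ permute $K$ as $\alpha$ and $\beta_\sigma^2$ do, and both these permutations fix $q_0$. Hence $\pi_\sigma$ fixes $q_0$, and $p$ acts on $K$ as $\pi_\sigma$.

Follow $p$ by a word realizing $\pi^{-1}$. The result acts on $Q$ as $[q_0\to q_4\pi_\sigma^{-1}]$ if $\varphi(i)\ge k$, and as the identity otherwise. By Lemma 4 and the double transitivity of $\operatorname{Alt}(Q)$, conjugation by an element of $G$ replaces the pairs $(q_0,q_4\pi_\sigma^{-1})$ by the prescribed ones. ∎

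*Proof of Theorem 5.* The upper bound follows from Theorem 2. For the lower bound take
$$h=\lceil n/\log n\rceil,\qquad L=2\lfloor n/4\rfloor,\qquad r=n-L-h-2.$$
Let $\Phi$ be a largest class of maps $\varphi$ with a common value of $\sum_i\varphi(i)$. Then $\operatorname{card}\Phi\ge h^{L-1}/(Lh)$. For distinct $\varphi,\psi\in\Phi$ there is an $i$ with $\psi(i)>\varphi(i)$. We apply Lemma 3 to the laws $\mathfrak A_{\sigma,\varphi}$ with $\sigma\in\Sigma$ and $\varphi\in\Phi$, each with the set $K$.

Property (S1) holds for large $n$ by Lemma 6, since $(r-1)(L-2h)=(\frac14-o(1))n^2$.

For (S3), note that $1^{L+2}$ maps every state into $Q$. Follow it by the word for $[q_0\to q_1]$ given by Lemma 7 with $k=0$, where the condition always holds.

For (S2), fix $\sigma$, $\varphi$ and $x,y\in K$. We concatenate words from Lemma 7. For every $\tau\ne\sigma$ we always prescribe the pair $(q_0,q_1)$, so that $K$ is fixed pointwise in every $\mathfrak A_{\tau,\psi}$. In the laws $\mathfrak A_{\sigma,\psi}$ we prescribe, in this order:

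(a) $[x\to q_0]$, unconditionally;

(b) $[q_0\to x]$ under the condition $\psi(i)\ge\varphi(i)+1$, once for each $i<L$;

(c) $[q_0\to y]$, unconditionally.

If $\psi\ne\varphi$, step (b) undoes step (a), and $K$ is fixed pointwise. If $\psi=\varphi$, step (b) does nothing, so $x$ goes to $y$ and the rest of $K$ is fixed. This is (S2).

Finally, the number $N$ of these laws satisfies
$$\log N\ge\log(r-4)!+(L-1)\log h-\log(Lh)=n\log n-\tfrac12n\log\log n-O(n),$$
and division by $m$ is absorbed in the error term. ∎

We now ask whether a better construction could raise the constant $\frac14$. It cannot.

**Theorem 8.** (a) *For fixed $c>\frac12$, one has $C(n,cn^2)\le2^{O(n)}$.*

(b) *For fixed $\frac14<c\le\frac12$, one has $\log C(n,cn^2)\le(\sqrt{2-4c}+o(1))\,n\log n$.*

Say that a word *kills* a table if it is undefined at every state. For a nonempty word $u$, let $\mathfrak B_u$ be the usual string-matching automaton for the sequences without the factor $u$. Its states are the proper initial words of $u$, so it is a law of weight $|u|$. If $u$ kills the table of $\mathfrak A$, then $[\mathfrak A]\subseteq[\mathfrak B_u]$. We select such words by the probabilistic argument familiar from universal traversal sequences **[AKLLR]**.

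**Lemma 9.** *Suppose that a random word has the following property for every table in some class of tables with $n$ states: with probability at least $\delta>0$ it has length at most $m$ and kills the table. Then the laws with these tables are covered by $\lceil\delta^{-1}n\ln(8n+8)\rceil$ laws of weight at most $m$.*

*Proof.* Draw that many words independently. The expected number of tables in the class killed by no drawn word of length at most $m$ is less than one. ∎

The next lemma removes the states one at a time, as in Rystsov's bound for automata with a sink **[Ry]**. The additional point is that $O(n)$ bits about the table suffice to do so.

**Lemma 10.** *For each $n$ there is a random word with the following property. Let $0<\varepsilon\le1$, let a table on $Z=\{1,\dots,n\}$ have greatest depth $L$, let $|p|<n$, and put $\rho=\operatorname{card}(Z\cdot p)$. Then, with probability at least $(\varepsilon/(16e))^n/(n+1)$, the word kills the table and has length at most*
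$$n+\sum_{j=1}^{\rho}\min\bigl(L,\ n-j+\lceil\varepsilon j\rceil\bigr).\tag{2}$$

*Proof.* Guess the skeleton, $p$ and $\rho$ uniformly. All guesses are right with probability at least $16^{-n}/(n+1)$. Then choose $i_\rho,\dots,i_1\in Z$ uniformly and independently, and output $p\,u_{i_\rho}\cdots u_{i_1}$.

Suppose that before $u_{i_j}$ is read the image of $Z$ has at most $j$ elements, and enlarge it to a set with exactly $j$. With probability at least $\varepsilon j/n$, the index $i_j$ is among the $\lceil\varepsilon j\rceil$ smallest elements of this set. In that case the next image has at most $j-1$ elements. Moreover $i_j\le n-j+\lceil\varepsilon j\rceil$, so $|u_{i_j}|$ is bounded by the $j$th term of (2). All steps succeed with probability at least $\varepsilon^nn!/n^n\ge(\varepsilon/e)^n$. ∎

*Proof of Theorem 8.* For empty $p$, the bound (2) is at most $\frac12(1+\varepsilon)n^2+O(n)$. Lemmas 9 and 10 with a small fixed $\varepsilon$ give (a).

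For (b), fix $0<\eta<1-\sqrt{2-4c}$. Then
$$c_\eta=_{\rm def}\tfrac14(1+2\eta-\eta^2)<c.$$
Let $k=\lceil\log n\rceil$. Call a transition *steep* if it raises the depth by at least $k$, and call a state steep if it has such a transition. Call a nonempty level *flat* if it contains no steep state. We show that tables with many flat levels are few, and that all other tables are killed quickly.

First consider the tables with at least $\eta n$ flat levels. Fix the skeleton and the set of flat levels, in at most $16^n$ ways. Let $b_i$ count the vertices of depth between $i-1$ and $i+k-1$. Since $\sum_ib_i\le(k+1)(n+1)$, only $o(n)$ levels have $b_i>k^2$. At a state of a flat level $i$, the transition outside the skeleton has at most $b_i$ possible targets. So at least $\eta n-o(n)$ states have at most $k^2$ possibilities. The number of these tables is therefore at most
$$16^nk^{2n}(n+1)^{n-\eta n+o(n)}=n^{(1-\eta+o(1))n}.\tag{3}$$
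We put all laws with these tables into the covering family.

Now consider a table with fewer than $\eta n$ flat levels, and let $L$ be its greatest depth. It has more than $L-\eta n$ steep states. A run of at most $n$ steps uses at most $2n/k$ steep transitions, since each step lowers the depth by at most one and the depth never exceeds $n$.

Read a uniformly random word of length $n$. At a steep state, the next transition is steep with probability at least $\frac12$. So the expected number of times $\tau\in\{0,\dots,n-1\}$ at which a given run is in a steep state is at most $4n/k$. Sum over the $n$ starting states and average over $\tau$. We obtain a word $p$ with $|p|<n$ such that $Z\cdot p$ contains at most $4n/k$ steep states. Consequently
$$\rho=\operatorname{card}(Z\cdot p)\le\min(n,\ n-L+\eta n+4n/k).$$

With $\lambda=L/n$, the bound (2) is now at most $(I(\lambda)+\varepsilon+o(1))n^2$, uniformly over these tables, where
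$$I(\lambda)=\int_0^{\min(1,\,1-\lambda+\eta)}\min(\lambda,1-x)\,dx.$$
For $\lambda\ge\eta$ we have
$$I(\lambda)=\lambda(1+\eta-\lambda)-\tfrac12\eta^2\le\tfrac14(1+\eta)^2-\tfrac12\eta^2=c_\eta.$$
For $\lambda<\eta$ we have $I(\lambda)\le I(\eta)\le c_\eta$. Fix $0<\varepsilon<c-c_\eta$. For large $n$, Lemmas 9 and 10 cover all laws with these tables by $2^{O(n)}$ laws of weight at most $cn^2$. Together with (3), this proves (b) on letting $\eta$ tend to $1-\sqrt{2-4c}$. ∎

A table together with its root is a binary synchronizing automaton with a sink, and its killing words are the reset words. The published examples with long shortest reset words reach $n^2/4+O(n)$ (**[Ma]**, **[Ana]**), while the bound of **[Ry]** is $n^2/2+O(n)$. Our proofs show that $\frac14$ is the exact constant for a counting version of that problem.

**Corollary 11.** *Count, up to isomorphism, the binary synchronizing automata with a sink and $n$ other states which have no reset word of length at most $cn^2$. For fixed $0<c<\frac14$ their number is $n^{(1-o(1))n}$. For fixed $\frac14<c\le\frac12$ it is at most $n^{(\sqrt{2-4c}+o(1))n}$.*

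*Proof.* The laws used for Theorem 5 have no such word, by Lemma 6. They are pairwise nonisomorphic, since by (S2) some word moves the initial state of any one of them and fixes those of all the others. Forgetting the initial state loses a factor of at most $n$. The upper bounds follow from the number of all tables and from (3). ∎

It remains to prove (IV) and the exponential lower bound in (III). Beyond the quadratic range, weight and number of hypotheses can be exchanged for one another.

**Theorem 12.** *For all $m\ge n$, one has $H(n,m)\ge(2^n-1)/(m+n)$. If $m/n^2\to\infty$ and $m\le2^n$, then $C(n,m)\le2^{n+o(n)}/m$. For $n^5\le m\le2^n$, more precisely, $C(n,m)=O(n^5\log n)\,2^n/m$.*

For the upper bounds we guess only a pruned form of the skeleton.

**Lemma 13.** *For $1\le l\le n$ and $n\ge2$, with an absolute implied constant,*
$$C(n,\,3l2^ln^2)=O(n^2\log n)\cdot2^{n-l}\exp(6n2^{-l/2}).$$

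*Proof.* The words $u_1,\dots,u_n$ of a table, together with the empty word, form a set $U$ closed under taking suffixes. Regard it as a tree in which the possible children of $u$ are $0u$ and $1u$. Let the subtree $U'$ consist of the empty word and all $u$ such that $xu\in U$ for some $x\in X^l$. Then $U\subseteq X^{\le l}U'$.

Suppose that $U'$ is not just the root and has $b$ leaves. Each leaf has a chain of $l$ descendants in $U\setminus U'$, and these chains are disjoint. So $U'$ has at most $n-bl$ edges and at most $n$ vertices. Its shape is determined by the positions, in preorder, of its $b$ leaves and its $b-1$ branching vertices. Hence the number of trees $U'$ which can occur is at most
$$1+\sum_{b\ge1}\binom nb\binom n{b-1}2^{n-bl}\le1+n2^{n-l}\sum_{b\ge0}\binom nb^22^{-bl}\le2n\,2^{n-l}\exp(2n2^{-l/2}).\tag{4}$$

Guess $U'$ uniformly among them. The set $W=X^{\le l}U'$ has at most $D=2^{l+1}n$ words, each of length at most $n$. Put $J=\lfloor2ne^{-l}\rfloor\le n$, and concatenate $lD+J$ independent uniformly chosen words of $W$. The result has length at most $3l2^ln^2$.

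Assume that $U'$ was guessed correctly, and follow the $n$ runs from all states. Each factor ends any given surviving run with conditional probability at least $1/D$. After $lD$ factors the expected number of surviving runs is at most $ne^{-l}$. So with probability at least $\frac12$ at most $J$ runs survive.

We claim that, for $j\le n$, any $j$ runs are all ended by $j$ further factors with probability at least $P_j=j!/D^j$. This is clear for $j=0$. For $j\ge1$, let $Y$ be the number of runs ended by the first factor, so that $\mathbf EY\ge j/D$. If $Y=y\ge1$, then by induction the other runs are ended in time with probability at least
$$P_{j-y}\ge P_j(D/j)^y\ge P_j(D/j)\,y,$$
because $D/j\ge2$. Taking expectations proves the claim.

The numbers $P_j$ decrease, and $x\ln(eD/x)$ increases on $(0,D]$. Thus the last $J$ factors end all surviving runs with probability at least $P_J$, where
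$$-\ln P_J\le2ne^{-l}(1+l+l\ln2)\le4n2^{-l/2}.$$
Combine this with (4) and apply Lemma 9. ∎

*Proof of Theorem 12.* Let $F$ be an $(n,m)$-strategy. Append zeros until $F$ outputs a law of weight at most $m$ whose run on the data is defined. Then append a word of length at most $m$ which ends that run, and repeat.

If after $k$ rounds we continue with zeros forever, the sequence has at most $k(m+n)$ factors of length $n$ other than $0^n$. As long as $k(m+n)<2^n-1$, it therefore lies in some $[\mathfrak B_u]$ with $|u|=n$, and $F$ must produce a further law. This proves the lower bound.

For the upper bounds take the largest $l\ge1$ with $3l2^ln^2\le m$. Then $l<n$, and so $2^{-l}<6n^3/m$. Lemma 13 gives
$$C(n,m)=O(n^5\log n)\,\frac{2^n}{m}\,\exp(6n2^{-l/2}).$$
If $m/n^2\to\infty$, then $l\to\infty$ and the last factor is $2^{o(n)}$. If $m\ge n^5$, the last factor is bounded. ∎

Theorems 2, 5, 8 and 12, together with Lemma 1, establish (I)–(IV). They leave open the true size of $H(n,cn^2)$ for $\frac14\le c\le\frac12$, where our only lower bound is that of Theorem 12. In particular, we do not know whether the cost falls from $n^{(1-o(1))n}$ to $2^{O(n)}$ immediately beyond $c=\frac14$.

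## References

1 **[AKLLR]**. R. Aleliunas, R. M. Karp, R. J. Lipton, L. Lovász and C. Rackoff, *Random walks, universal traversal sequences, and the complexity of maze problems*, Proc. 20th IEEE Symposium on Foundations of Computer Science, 1979, pp. 218–223.

2 **[Ana]**. D. S. Ananichev, *A new lower bound for reset threshold of synchronizing automata with sink state*, arXiv:1701.07954, 2017.

3 **[Ang]**. D. Angluin, *Negative results for equivalence queries*, Machine Learning **5** (1990), 121–150.

4 **[BaFr]**. Ja. M. Barzdin' and R. V. Freivalds, *On the prediction of general recursive functions*, Soviet Math. Dokl. **13** (1972), 1224–1228.

5 **[Go]**. E. M. Gold, *Language identification in the limit*, Information and Control **10** (1967), 447–474.

6 **[Ha]**. P. Hall, *The Eulerian functions of a group*, Quart. J. Math. Oxford **7** (1936), 134–151.

7 **[Li]**. R. Lindner, *On the theory of inference operators*, Proceedings of the International Congress of Mathematicians, Vancouver, 1974.

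8 **[Ma]**. P. V. Martyugin, *A series of slowly synchronizing automata with a zero state over a small alphabet*, Information and Computation **206** (2008), 1197–1203.

9 **[Pi]**. L. Pitt, *Inductive inference, DFAs, and computational complexity*, Analogical and Inductive Inference, Lecture Notes in Computer Science, vol. 397, Springer, 1989, pp. 18–44.

10 **[Ry]**. I. Rystsov, *Reset words for commutative and solvable automata*, Theoretical Computer Science **172** (1997), 273–279.
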